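# Projected Gradient Descent Can Take Exponential Time on the Max-Cut Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the success of projected gradient descent on the trust region subproblem does not extend from one ball to a product of balls, even when the semidefinite relaxation is exact and every local minimizer is global. Our instances are Burer–Monteiro formulations of the Max-Cut relaxation on simple, unweighted graphs with $N$ vertices. For every rank $p\ge\sqrt N$ and every constant step size, the randomly initialized method remains suboptimal by at least $1$ for $\exp(N^{\Omega(1)})$ iterations, with overwhelming probability. The proof shows that the method, on a suitable graph, simulates gradient descent on a prescribed quartic accurately enough to preserve exponentially small volumes.

## 1 Introduction

The trust region subproblem minimizes an indefinite quadratic over a ball. Its most studied analogue with many balls is

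$$\begin{array}{ll}\text{minimize} & f(X)=-(1/2)\operatorname{tr}(X^TLX)\\ \text{subject to} & \|x_i\|\le 1,\quad i=1,\dots,N,\end{array}\tag{1}$$

with variable $X\in\mathbf R^{N\times p}$, whose rows are the $x_i$. The data are the Laplacian $L$ of a graph and a rank parameter $p$. Since $f$ is concave, its minimum $f^\star$ is attained with unit rows. Thus (1) is the Burer–Monteiro form [BM03] of the Goemans–Williamson relaxation of Max-Cut [GW95], and for $p\ge N$ the value of that relaxation is $-f^\star/2$.

Both problems are convex problems in disguise. We ask whether this hidden convexity is what makes projected gradient descent efficient, and we show that it is not.

### 1.1 Previous works

Nishimura and Pathak [NP18] prove that projected gradient descent from the origin converges to the global minimizer of the trust region subproblem, provided the linear term is not orthogonal to a bottom eigenvector. They also bound the time needed to reach the boundary, and conjecture a linear rate. Related convergence results appear in [BV18, CD20]. These analyses follow one fixed eigenvector along the trajectory. This is possible because all Lagrangian Hessians $A+zI$ commute, which fails when there are several balls.

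The landscape of (1), with unit rows, is nevertheless benign. Second-order critical points are globally optimal for generic costs when $p(p+1)/2>N$, and for all costs when $p>N/2$ [BVB20]. For $p>N$, Riemannian trust region methods reach any inverse polynomial accuracy in polynomial time [BAC19]. Gradient methods with injected noise also escape saddle points efficiently [CB19].

Without noise, the available guarantees are asymptotic avoidance of saddles [LPP+19, WCK17], rates to first-order stationarity, and local linear rates [EOPV22]. The known failures come from spurious local minimizers at smaller ranks [WW20, OSV22]. For more general semidefinite programs, Ding [Din26] shows that the factored objective can grow very slowly near its minimizers. To our knowledge, no superpolynomial lower bound was known for (1) in the regime where its landscape is benign.

The closest work is by Du et al. [DJL+17]. They use splines and Whitney extension to build a function on which gradient descent takes exponential time, and they ask which structured problems are exempt. We borrow their principle that waiting at one saddle can contract the escape directions of later saddles. Their construction does not apply to (1), where we may choose only a graph.

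In this paper we prove that the Max-Cut relaxation is not exempt (Theorem 2.3). Section 2 constructs a quartic on which gradient descent is slow. Section 3 simulates it on a product of spheres, and Section 4 passes to simple graphs and arbitrary step sizes.

### 1.2 Notation and classical results

We write $\|X\|_{\rm op}$, $\|X\|_F$ and $\|X\|_\infty$ for the operator norm, the Frobenius norm and the largest Euclidean norm of a row. The map $\operatorname{nrm}$ rescales each row to unit length. We often use

$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{\|a-b\|}{\min\{\|a\|,\|b\|\}}.\tag{2}$$

Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_{\min}=\sigma_d$ for a matrix with $d\le p$ rows. Each is $1$-Lipschitz in the operator norm (Weyl), and the product $\sigma_1\sigma_2$ is submultiplicative. Independent uniform unit vectors in $\mathbf R^p$ satisfy $\mathbf P(|x^Ty|>s)\le2e^{-ps^2/2}$.

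Throughout, $m$ is a sufficiently large integer, $R=m^3$ and $Q=m^8$. We use further parameters

$$M\ll\kappa\ll K\ll\rho\ll1/\varepsilon\ll n\ll n_0\ll K_0\ll q.$$

Each is a fixed integer power of $m$. The exponents are chosen from left to right, each sufficiently large given the earlier ones. The notation $O(\cdot)$ hides absolute constants, $\operatorname{poly}(x)$ denotes a bound $x^{O(1)}$, and $O_\rho(\cdot)$ hides a factor $\operatorname{poly}(\rho)$. No constant depends on $p$ or on the step size.

## 2 Slow convergence to a global minimizer

### 2.1 Projected gradient descent

Let $\Pi$ project each row onto the unit ball. With step size $\eta>0$, projected gradient descent on (1) is

$$X^{(t+1)}=\Pi\big(X^{(t)}+\eta LX^{(t)}\big).\tag{3}$$

**Assumption 2.1.** The rows of $X^{(0)}$ are independent and uniform on the unit sphere.

For a symmetric matrix $\Gamma$, we also consider $f_\Gamma(X)=-(1/2)\operatorname{tr}(X^T\Gamma X)$ on matrices with unit rows, and the iteration

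$$X^{(t+1)}=\operatorname{nrm}\big((I+\eta\Gamma)X^{(t)}\big).\tag{4}$$

As in [NP18], iterates on the boundary remain there.

**Lemma 2.2.** *Started from unit rows, (3) coincides with (4) for $\Gamma=L$. If $I+\eta\Gamma\succeq0$, then $f_\Gamma$ is nonincreasing along (4).*

*Proof.* For unit rows, $x_i^T(LX)_i=\sum_{l\sim i}(1-x_i^Tx_l)\ge0$. So every row has norm at least $1$ before projection. A step of (4) maximizes the linearization of the convex function $\operatorname{tr}(X^T(I+\eta\Gamma)X)$ over unit rows, and therefore cannot decrease that function. □

The rest of the paper proves the following result.

**Theorem 2.3.** *There is an absolute constant $C$ such that, for every sufficiently large $m$, some connected simple graph with at most $m^C$ vertices has the following property. Let $p\ge m^C$ and let Assumption 2.1 hold. With probability at least $1-\exp(-p^{1/3})$, simultaneously for all $\eta>0$, the iterates (3) satisfy*

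$$f(X^{(t)})\ge f^\star+1\qquad\text{for all } t\le2^m\max\{1,1/\eta\}.$$

We note three consequences.

- Given a large $N$, take $m=\lfloor N^{1/(2C)}\rfloor$ and add isolated vertices. This gives $\exp(N^{\Omega(1)})$ iterations for every $p\ge\sqrt N$, which includes all ranks covered by the landscape results above.
- Since $|f^\star|\le m^{2C}$, relative accuracy $\epsilon$ can require $\exp(\epsilon^{-\Omega(1)})$ iterations on a graph of size $\operatorname{poly}(1/\epsilon)$.
- Letting $\eta\to0$ shows that the gradient flow on the product of spheres has the same gap up to time $2^m$.

### 2.2 A slow quartic

Let $d=4m+1$, and let $Y\in\mathbf R^{d\times p}$ have rows

$$\xi,\qquad a_k,\quad v_k+u_k,\quad v_k-u_k,\quad\omega_k\qquad(k=1,\dots,m).$$

Put $\tau=\|\xi\|^2/\rho^2$, $\tau_k=\tau-k$, $w_k=\|\omega_k\|^2$ and $r_k=u_k^Tv_k$. Define

$$\zeta_k=K(\|a_k\|^2-1),\qquad g_k=2M(\|u_k\|^2+\|v_k\|^2-1-Q\tau_k-w_k),\qquad h_k=4M(r_k-R\tau_k),$$

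$$F(Y)=Q(2m-\tau)^2+\sum_{k=1}^m\left(w_k+\kappa\|u_k-a_k\|^2+\frac{\zeta_k^2}{2K}+\frac{g_k^2+h_k^2}{4M}\right).\tag{5}$$

The minimum of $F$ is zero. To attain it, take $\tau=2m$, $w_k=0$, unit vectors $a_k=u_k$, and $v_k$ with $r_k=R\tau_k$ and $\|v_k\|^2=Q\tau_k$. This is possible because $Q\ge2mR^2$.

Informally, $\tau$ is a clock. Before it reaches $k$, the cost $w_k$ flattens the parallelogram spanned by $u_k$ and $v_k$. This happens at a rate of order at least $R^2$, because $v_k$ is much longer than $u_k$. The clock cannot pass $k$ until the parallelogram reopens. By then $v_k$ is short, and reopening proceeds only at rate $O(m)$.

Each of $\tau,w_k,\zeta_k,g_k,h_k$ is affine in the vector $z$ of squared row norms. Hence

$$F(Y)=\text{const}+\operatorname{tr}(Y^TBY)+\tfrac12z^THz,\qquad\nabla F(Y)=2G(Y)Y,\qquad G(Y)=B+\mathbf{diag}(Hz),\tag{6}$$

with $H\succeq0$. The matrices $B$ and $G$ are block diagonal. The block of $G$ for $\omega_k$ is $1-g_k$. The block for $\xi$ is $F_\tau/\rho^2$, where

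$$F_\tau=-2Q(2m-\tau)-\sum_k(Qg_k+2Rh_k).\tag{7}$$

The block for the $k$th *triple* $(a_k,v_k+u_k,v_k-u_k)$ is

$$G_k=\kappa cc^T+\mathbf{diag}\left(\zeta_k,\frac{g_k+h_k}2,\frac{g_k-h_k}2\right),\qquad c=(-1,\tfrac12,-\tfrac12).\tag{8}$$

We need a lower bound that tolerates the errors of a simulation.

**Definition 2.4.** A sequence $(Y_t)_{t\ge0}$ is a *trajectory* with step $\delta\in(0,\varepsilon]$ if the following hold.

1. $\|Y_0\|_F\le1$ and $\sigma_{\min}(Y_0)\ge e^{-m}$.
2. $F(Y_t)\le F(Y_s)+1$ whenever $s\le t$.
3. $Y_{t+1}=(I-\delta G(Y_t)+\delta E_t)Y_t+\delta E_t'$, where $E_t$ has the block structure of $G$, $\|E_t\|_{\rm op}\le\sqrt\varepsilon$ and $\|E_t'\|_{\rm op}\le\sqrt\varepsilon\,\sigma_{\min}(Y_t)$.

Fix a trajectory. In this section a step takes *time* $\delta$, and the *rate* of a quantity is its increment divided by $\delta$. Put $\nu_t=\|G(Y_t)Y_t\|_F$.

**Lemma 2.5.** *The following statements hold.*

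1. *The quantities $\tau$, $F_\tau$, $G$ and all rows other than $\xi$ are bounded by $\operatorname{poly}(K)$. In particular, $\|Y_t\|_F\le\rho^2/2$.*
2. *We have $\|Y_{t+1}-Y_t\|_F\le\delta(\nu_t+\rho^{-10})$ and $\sum_{s\le t<s'}\delta\nu_t^2\le F(Y_s)+\delta(s'-s)\rho^{-10}$.*
3. *Let a block of $G$ have eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and consider the corresponding rows of $Y_t$. The logarithm of the product of their singular values has rate within $\rho^{-10}$ of $-\sum_i\lambda_i$. For a triple, $\log(\sigma_1\sigma_2)$ has rate at most $-\lambda_1-\lambda_2+\rho^{-10}$.*

*Proof.* We have $F(Y_t)\le F(Y_0)+1\le\operatorname{poly}(K)$, and every term of (5) is nonnegative. This gives (1.).

Consequently, the step differs from $-\delta G(Y_t)Y_t$ by $O_\rho(\delta\sqrt\varepsilon)$, and the Hessian of $F$ is $O_\rho(1)$ along it. Taylor's theorem yields $F(Y_{t+1})\le F(Y_t)-\delta\nu_t^2+\delta\rho^{-10}$, which gives (2.).

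For (3.), the block of $I-\delta G+\delta E_t$ has singular values $1-\delta\lambda_i+O(\delta\sqrt\varepsilon)$. Any subset of the rows of $Y_t$ has least singular value at least $\sigma_{\min}(Y_t)$. So by Weyl's inequality, the term $\delta E_t'$ changes each singular value by a factor $1+O(\delta\sqrt\varepsilon)$. Now take logarithms. □

Call a step *quiet* if $\nu_t\le\rho^{-1/2}$. Write $\approx$ for equality up to $\operatorname{poly}(K)\rho^{-1/2}$, and drop the index $k$ from row variables. At a quiet step, (8) gives

$$\zeta a\approx\kappa(u-a)\approx-(gu+hv),\qquad gv+hu\approx0,\qquad(1-g)\omega\approx0.\tag{9}$$

We first show that the penalties become small before the clock has moved.

**Lemma 2.6.** *There is an index $t_*$ such that $F(Y_{t_*})\le7Qm^2$, and $\tau\le1/4$ for all $t\le t_*$.*

*Proof.* Consider times $\delta t\le\rho^{3/2}$. Initially $\tau\le\rho^{-2}$, and $\log\tau$ has rate at most $\operatorname{poly}(K)/\rho^2$. So $\tau\le1/4$ throughout.

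If $w_k\le2$, then $g_k\ge2$ and $\log w_k$ has rate at least $1$. A single step cannot halve $w_k$. Hence all $w_k\ge1$ from time $2m+1$ onward.

Consider a quiet step after that time. Then $g\approx1$, and (9) implies

$$g\|v\|^2+hr\approx0,\qquad gr+h\|u\|^2\approx0,\qquad\kappa(u-a)^Tu+g\|u\|^2\approx g\|v\|^2.\tag{10}$$

Since $r=R\tau_k+h/(4M)$, the first relation bounds $|h|$ and $\|v\|$ by $\operatorname{poly}(M)$. The third, together with $\zeta\|a\|^2\approx\kappa(u-a)^Ta$, gives

$$\zeta\|a\|^2+\kappa\|u-a\|^2+g\|u\|^2\approx g\|v\|^2.$$

As $\zeta>0$ forces $\|a\|>1$, we obtain $\zeta\le\operatorname{poly}(M)$. Therefore $\operatorname{tr}G_k=3\kappa/2+\zeta+g$ is at most $2\kappa$. If $\|a_k\|^2\le1/2$, it is at most $-K/3$.

Suppose that at every such quiet step, some $\|a_k\|^2\le1/2$. Let $\Psi$ be the sum of the logarithms of the singular values of all triples. It is at least $-\operatorname{poly}(K)$ at time $2m+1$, and it never exceeds $\operatorname{poly}(K)$. Its rate is at least $1$ at quiet steps and at least $-\operatorname{poly}(K)$ at the others. By Lemma 2.5, the others take total time at most $\rho\operatorname{poly}(K)$. This is impossible over a time span of $\rho^{3/2}$.

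So at some quiet step $t_*$, all $\|a_k\|^2>1/2$. The bound on $\zeta$ gives $\|a\|\le1+o(1)$, and the third relation in (10) then gives $\|u\|\le2$. By (9), both $|\zeta|$ and $\kappa\|u-a\|$ are at most $\operatorname{poly}(M)$. In particular $\|u\|=1+o(1)$.

The first two relations in (10) now give $|r|,|h|=O(Rm)$ and $\|v\|^2=O(R^2m^2)$. Thus $w_k\le2Qm$, and the three penalties in (5) are $o(1)$ for each $k$. Summing proves the claim. □

Put $\mathcal E=8Qm^2$. For $t\ge t_*$ we have $F(Y_t)\le\mathcal E$. This implies $w\le\mathcal E$, $|g|,|h|\le M$, and

$$\|u-a\|+\big|\|a\|-1\big|=O\big(\sqrt{\mathcal E/\kappa}\big),\qquad|r-R\tau_k|+\big|\|v\|^2-Q\tau_k-w\big|=O\big(\sqrt{\mathcal E/M}\big).\tag{11}$$

The next result compares the flattening and reopening rates.

**Lemma 2.7.** *If $t\ge t_*$ and $\tau\le m+1$, then the two smallest eigenvalues of $G_k$ satisfy*

$$\lambda_1+\lambda_2\ge\frac{R^2}{13}\mathbf 1\{\tau\le k-\tfrac12\}-O\left(m+\frac{\rho^2\nu_t^2}{Q^2}\right).$$

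*Proof.* If the step is not quiet, the error term exceeds $\rho/Q^2$, which dominates both $\|G\|_{\rm op}$ and $R^2$. So suppose it is quiet. By (9) and (11), up to errors $O(1/M)$,

$$h=-gr,\qquad\zeta=g(r^2-1),\qquad g(\|v\|^2-r^2)=0,\qquad(1-g)w=0.$$

The diagonal term in (8) has norm $\operatorname{poly}(M)$. Eigenvalue perturbation therefore gives

$$\lambda_3=3\kappa/2+\tfrac23(\zeta+g/4)+O(\operatorname{poly}(M)/\kappa).$$

Subtracting this from the trace,

$$\lambda_1+\lambda_2=g\left(\tfrac12+\tfrac13r^2\right)+O(1/M).\tag{12}$$

If $\tau_k\le-1/R$, then (11) gives $w\ge1$, so $g=1+O(1/M)$. If $\tau_k\ge1/R$, then $\|v\|^2-r^2\ge\tau_k(Q-R^2\tau_k)-o(1)\ge1$, so $g=O(1/M)$. In both cases (11) and (12) give the claim.

Finally, suppose $|\tau_k|<1/R$, so that $r_k^2\le2$. Every other triple falls under one of the previous cases. Hence (7) reads $F_\tau=-(1+o(1))Qg_k+O(Qm)$. The row $\xi$ gives $\nu_t\ge|F_\tau|\sqrt\tau/\rho\ge|F_\tau|/(2\rho)$. Thus $|g_k|=O(m+\rho\nu_t/Q)$, and (12) again gives the claim. □

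**Proposition 2.8.** *Every trajectory satisfies $F(Y_t)\ge Q$ whenever $\delta t<m^m$.*

*Proof.* For $k=0,\dots,m$, let $t_k$ be the first index with $\tau\ge k+1/2$, and put $T_k=\delta(t_k-t_*)$. These may be infinite.

Between $t_*$ and $t_0$, the row $\xi$ moves by at least $\rho/5$. If $T_0\le\rho^2$, then Lemma 2.5 and Cauchy–Schwarz give $\rho/5\le\sqrt{T_0(\mathcal E+1)}+1$. In all cases,

$$T_0\ge\rho^2/(30\mathcal E).$$

Fix $k\ge1$ with $t_k$ finite, and consider $\log(\sigma_1\sigma_2)$ for the $k$th triple. At $t_*$ it is at most $O(\log m)$. A step changes $\tau$ by $o(1)$, so at $t_k$ we have $1/2\le\tau_k\le1$. There, (11) gives

$$(\sigma_1\sigma_2)^2\ge4(\|u\|^2\|v\|^2-r^2)\ge1.$$

Summing Lemma 2.7 over $t_*\le t<t_k$ and using Lemma 2.5,

$$\frac{m^6}{13}T_{k-1}\le O(m)T_k+O\left(\log m+\frac{\rho^2\mathcal E}{Q^2}\right)\le O(m)T_k+O(m^4)T_0.$$

Hence $T_k\ge mT_{k-1}$, and $T_m\ge m^m$. Before $t_m$ we have $\tau<m+1/2$, so $F\ge Q$. □

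## 3 Simulating the quartic on a product of spheres

We now construct a matrix $\Gamma$ for which (4) produces a trajectory. The only properties of $F$ used in the simulation are its form (6) and the polynomial bounds on its coefficients and sublevel set.

Index $\mu\in\mathbf R^{2d+1}$ by $0$ and by $j\pm$ for $j=1,\dots,d$. Put $s_j=(\mu_{j+}+\mu_{j-})/2$ and $o_j=(\mu_{j+}-\mu_{j-})/2$. Define a symmetric matrix $S$ by

$$\mu^TS\mu=\varepsilon^2(\mu_0^2+2\|s\|^2)+4\varepsilon(s-\mu_0\mathbf 1)^TH(s-\mu_0\mathbf 1)+2\varepsilon^7o^TBo.$$

Then $S\mathbf 1=\varepsilon^2\mathbf 1$ and $S=O_\rho(\varepsilon)$. The *odd* subspace $\{\mu_0=0,\ s=0\}$ is invariant, and on it $S=O_\rho(\varepsilon^7)$. On its orthogonal complement, $S\succeq\varepsilon^2I$.

The indices of $\Gamma$ consist of $2d+1$ *clouds* of size $n$, labeled as above, and a *seed* of size $n_0$. We call the cloud indices *ordinary*. Set

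$$\Gamma_{il}=\begin{cases}(I-S)_{JJ'}/n & \text{if } i \text{ is in cloud } J \text{ and } l \text{ is in cloud } J',\\ \varepsilon^2/n_0 & \text{if exactly one of } i,l \text{ is in the seed},\\ K_0/n_0 & \text{if both are in the seed.}\end{cases}$$

Let $\Delta\in[K_0,K_0+1]$ be the largest absolute row sum of $\Gamma$. The ordinary rows have absolute sums at most $2$. We call $(\Gamma X)_i$ the *force* on row $i$. It is constant on each cloud and on the seed.

Let $\Gamma_1$ be the ordinary block of $\Gamma$. It acts as $I-S$ on vectors that are constant on clouds, and it vanishes on their orthogonal complement. Let $P$ project onto the vectors that are constant on clouds and odd. The matrix $W=(I+\eta\Gamma_1)/(1+\eta)$ commutes with $P$.

Throughout this section we assume that

$$0<\eta\le1/(2\Delta),\qquad\|X^{(0)}-\hat X\|_\infty\le1/K_0\quad\text{for some } \hat X \text{ with orthonormal rows}.\tag{13}$$

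It follows that

$$\|W(I-P)\|_{\rm op}\le1-\eta\varepsilon^2/2,\qquad\|WP-P\|_{\rm op}=O_\rho(\eta\varepsilon^7).\tag{14}$$

For a unit vector $e$ and a matrix $Y$ whose rows $y_j$ are orthogonal to $e$, define the *ideal configuration* $X(e,Y)$ as follows. Rows in the seed and in cloud $0$ equal $e$. Rows in cloud $j\pm$ equal

$$\sqrt{1-\varepsilon^6\|y_j\|^2}\;e\pm\varepsilon^3y_j.$$

**Lemma 3.1.** *Let $\|Y\|_F\le\rho^2$ and $\delta=\varepsilon^7\eta/(1+\eta)$. One step of (4) maps $X(e,Y)$ to $X(e,Y^+)$, where*

$$Y^+=(I-\delta G(Y)+\delta E)Y$$

*and $E=O_\rho(\varepsilon)$ has the block structure of $G$. Ordinary rows have norm $1+\eta+O_\rho(\eta\varepsilon^7)$ before normalization. Moreover, for a constant $f_0$,*

$$f_\Gamma(X(e,Y))=f_0+n\varepsilon^{13}\big(F(Y)+O_\rho(\varepsilon)\big).\tag{15}$$

*Proof.* Let $\mu_J$ be the row of cloud $J$ minus $e$. Then $\mu_0=0$, $o_j=\varepsilon^3y_j$ and $s_j=-(\varepsilon^6z_j/2+O_\rho(\varepsilon^{12}))e$. Since $S\mathbf 1=\varepsilon^2\mathbf 1$, the force on a row $x$ in cloud $j\pm$ is

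$$x-(S\mu)_{j\pm}=x+\varepsilon^7\big((Hz)_j+O_\rho(\varepsilon)\big)e\mp\varepsilon^{10}(BY)_j.$$

The normalizing factor is the same for both signs, and equals $(1+\eta)(1+\delta(Hz)_j+O_\rho(\delta\varepsilon))$. The forces on the seed and on cloud $0$ are positive multiples of $e$, the latter being $(1+O_\rho(\varepsilon^7))e$. So the next configuration is ideal, with

$$y_j^+=\frac{y_j-\delta(BY)_j}{1+\delta(Hz)_j+O_\rho(\delta\varepsilon)}.$$

Finally, up to a constant, $f_\Gamma=(n/2)\sum_{J,J'}S_{JJ'}\mu_J^T\mu_{J'}$. Substituting $s$ and $o$ gives (15). □

The seed steers the initial point toward an ideal configuration. Let $e_t$ be a designated seed row of $X^{(t)}$, and let $D_t$ be the diameter of the set of seed rows. Let $\varphi_t$ be the norm of the component, orthogonal to $e_t$, of the force that the ordinary rows exert on a seed row. That force has norm at most $n/n_0$. Put $\theta=\eta K_0\le1/2$.

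**Lemma 3.2.** *There are indices $t_A\le t_B$ with $\eta t_B=O(\log(1/\varepsilon))$, and a unit vector $e$ orthogonal to the ordinary rows of $\hat X$, such that the following hold.*

1. *At $t_A$, each ordinary row is within $n_0^{-1/2}$ of its value in $\hat X$.*
2. *For $t\ge t_A$, we have $D_t\le K_0^{-2}(1-\theta/3)^{t-t_A}$ and $\|e_{t+1}-e_t\|=O(\theta D_t+\eta\varphi_t)$. If also $\eta t\le\varepsilon^{-4}$, all seed rows are within $n_0^{-1/2}$ of $e$.*
3. *At $t_B$, all ordinary rows are within $3\varepsilon^{20}$ of $e$.*

*Proof.* Let $e$ be the normalized sum of the seed rows of $\hat X$. First run the seed from $\hat X$ without the ordinary rows. Its normalizing factors are all equal by symmetry, so its rows are proportional to $(1+\theta)^tn_0^{-1/2}e+O(1)$. They are within $1/n_0$ of $e$ after $O(\theta^{-1}\log n_0)$ steps.

A step is $(1+O(\theta))$-Lipschitz in $\|\cdot\|_\infty$. So the initial error and the omitted force change this outcome by at most $\operatorname{poly}(n_0)/K_0\le1/n_0$.

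From then on, the seed rows have norm at least $1+\theta/2$ before normalization. They share a force, so (2) gives $D_{t+1}\le(1-\theta/3)D_t$. The component of that force orthogonal to $e_t$ has norm at most $K_0D_t+\varphi_t$, which bounds $\|e_{t+1}-e_t\|$. Summing, the total drift up to step $t$ is $O((1+\eta tn)/n_0)$.

After $O(\theta^{-1}\log K_0)$ further steps, $D_t\le K_0^{-2}$. Call this index $t_A$. The ordinary rows have moved by only $O(\eta t_A)=O(K_0^{-1}\log K_0)$. This proves (1.) and (2.).

For (3.), compare the ordinary rows with

$$\frac{\chi_te+\hat x_i}{\sqrt{1+\chi_t^2}},\qquad\chi_{t_A}=0,\qquad\chi_{t+1}=\chi_t+\eta\Big((1-\varepsilon^2)\chi_t+\varepsilon^2\sqrt{1+\chi_t^2}\Big).$$

We have $\Gamma_1\mathbf 1=(1-\varepsilon^2)\mathbf 1$, and the rows of $\Gamma_1$ have Euclidean norm $O(n^{-1/2})$. Since the $\hat x_i$ are orthonormal, the comparison rows obey (4) up to $O(\eta n^{-1/2})$ per step.

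Let $t_B$ be the first index with $\chi_t\ge\varepsilon^{-20}$. Then $\eta t_B=O(\log(1/\varepsilon))$, and the comparison rows are within $2\varepsilon^{20}$ of $e$. Given the seed, the ordinary update is $(1+O(\eta))$-Lipschitz. The accumulated error is therefore at most $\varepsilon^{-O(1)}n^{-1/2}\le\varepsilon^{20}$. □

For $t\ge t_B$, let $U_t$ consist of the components of the ordinary rows orthogonal to $e_t$. Define $Y_t$ by requiring that $PU_t$ equal $\pm\varepsilon^3(Y_t)_j$ on cloud $j\pm$. Put

$$\ell_t=n^{-1/2}\|(I-P)U_t\|_F,\qquad\Lambda_t=\varepsilon^{19}(1-\eta\varepsilon^2/4)^{t-t_B}.$$

A polynomially small simulation error would not suffice, since it could reopen a flattened triple. The next lemma shows that the additive error decays faster than anything in the quartic can.

**Lemma 3.3.** *For all $t\ge t_B$, we have $\|Y_t\|_F\le\rho^2/2$, $\ell_t\le\Lambda_t$, and*

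$$Y_{t+1}=Y_t^++O_\rho(\eta\Lambda_t),\qquad f_\Gamma(X^{(t)})=f_0+n\varepsilon^{13}\big(F(Y_t)+O_\rho(\varepsilon)\big).\tag{16}$$

*The ordinary normalizing factors are $1+\eta+O_\rho(\eta\varepsilon^7)$.*

*Proof.* We prove the two bounds by induction. We also maintain that each cloud has diameter at most $6\varepsilon^{20}$, and that each ordinary row has positive inner product with $e_t$. All four statements hold at $t_B$.

Assume them at $t$, and let $\bar X=X(e_t,Y_t)$. The bounds on $\ell_t$ and on the diameters give $\|X^{(t)}-\bar X\|_\infty=O(\varepsilon^{19})$. On the seed, the difference is at most $D_t$. Hence the two objective values differ by $O_\rho(n\varepsilon^{19}+n_0K_0D_t)$. With (15), this proves the second formula in (16).

Lemma 3.2 gives $K_0D_t\le\varepsilon^3\Lambda_t$. The rows of $PU_t$ sum to zero, so $\varphi_t=O_\rho(n\ell_t/n_0)$. Therefore

$$\|e_{t+1}-e_t\|=O(\eta\varepsilon^3\Lambda_t).$$

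A row $x$ with force $b$ has normalizing factor $(1+2\eta x^Tb+\eta^2\|b\|^2)^{1/2}$. For ordinary rows this is $O(\eta)$-Lipschitz in $(x,b)$. So the factors for $X^{(t)}$ and $\bar X$ differ by $O(\eta\varepsilon^{19})$ in each row, and by $O_\rho(\eta\Lambda_t)$ in the norm $n^{-1/2}\|\cdot\|_F$. The first bound proves the claim about normalizing factors.

Since $\|U_t\|_\infty=O_\rho(\varepsilon^3)$, subtracting the two updates now gives

$$U_{t+1}=\bar U^++W(I-P)U_t+O_\rho(\eta\varepsilon^3\Lambda_t)\tag{17}$$

in the norm $n^{-1/2}\|\cdot\|_F$. Here $\bar U^+=P\bar U^+$ is the part of the ordinary rows of $X(e_t,Y_t^+)$ orthogonal to $e_t$. The error term includes the change from $e_t$ to $e_{t+1}$.

Applying $P$ to (17) gives the first formula in (16). Applying $I-P$ and using (14) gives $\ell_{t+1}\le\Lambda_{t+1}$. Cloud diameters do not increase, because the rows of a cloud share a force and their normalizing factors exceed $1$. The inner products remain positive because they were close to $1$ and the step is small.

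Finally, $\|Y_{t+1}\|_F\le\rho^2$, so the second formula in (16) also holds at $t+1$. By Lemma 2.2,

$$F(Y_{t+1})\le F(Y_{t_B})+o(1)\le F(0)+1.$$

As in Lemma 2.5, this forces $\|Y_{t+1}\|_F\le\rho^2/2$. □

**Lemma 3.4.** *Let $t_C=t_B+\lceil\varepsilon^{-3}/\eta\rceil$. Then $(Y_{t_C+t})_{t\ge0}$ is a trajectory with step $\delta$.*

*Proof.* Condition (2.) of Definition 2.4 follows from (16) and Lemma 2.2. Since $\|Y_{t_B}\|_F=O_\rho(\varepsilon^{17})$, the recursion in (16) gives $\|Y_{t_C}\|_F=O_\rho(\varepsilon^{16})\le1$.

We next bound $\sigma_{\min}(Y_{t_C})$. For $t_A\le t\le t_C$, let $V_t$ consist of the components of the ordinary rows orthogonal to the fixed vector $e$. Let $\mathcal N_t$ be the diagonal matrix of their normalizing factors. By Lemma 3.2,

$$V_{t+1}=A_tV_t+O(\eta n_0^{-1/2})\ \text{ in each row},\qquad A_t=\mathcal N_t^{-1}(I+\eta\Gamma_1).$$

For $t<t_B$ we have $A_t=I+O(\eta)$. The product $\Phi_1$ of these matrices therefore has all singular values between $\varepsilon^{O(1)}$ and $\varepsilon^{-O(1)}$.

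For $t\ge t_B$, Lemma 3.3 and (14) show that $A_t$ is within $O_\rho(\eta\varepsilon^7)$ of $P+W(I-P)$, which has norm $1$. The product $\Phi_2$ of these matrices up to $t_C$ therefore satisfies $P\Phi_2=P+O_\rho(\varepsilon^4)$.

The rows of $V_{t_A}$ are within $n_0^{-1/2}$ of an orthonormal family. Hence $\sigma_d(P\Phi_2\Phi_1V_{t_A})\ge\varepsilon^{O(1)}$. The additive errors, and the replacement of $e$ by $e_{t_C}$, contribute only $\operatorname{poly}(n)n_0^{-1/2}$. So

$$\sigma_{\min}(Y_{t_C})=\frac{\sigma_d(PU_{t_C})}{\varepsilon^3\sqrt{2n}}\ge\frac1n\ge e^{-m},$$

which completes condition (1.).

By Lemma 3.1 and (16), the recursion in condition (3.) holds with $E_t=O_\rho(\varepsilon)$ and $E_t'=O_\rho(\varepsilon^{-7}\Lambda_t)$. It suffices to show that $\Lambda_t\le\varepsilon^8\sigma_{\min}(Y_t)$ for $t\ge t_C$. This holds at $t_C$, because $\Lambda_{t_C}\le e^{-1/(4\varepsilon)}$. If it holds at $t$, then

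$$\sigma_{\min}(Y_{t+1})\ge\big(1-O_\rho(\eta\varepsilon^7)\big)\sigma_{\min}(Y_t)\ge(1-\eta\varepsilon^2/4)\,\sigma_{\min}(Y_t),$$

so it holds at $t+1$. □

**Proposition 3.5.** *Under (13), the iterates (4) satisfy $f_\Gamma(X^{(t)})\ge\min f_\Gamma+1$ whenever $\eta t\le m^m$.*

*Proof.* Apply (15) at a minimizer of $F$. For $t\ge t_C$, Lemma 3.4, Proposition 2.8 and (16) then bound the gap below by $n\varepsilon^{13}(Q-1)\ge1$. Earlier iterates are covered by Lemma 2.2. □

## 4 Simple graphs and arbitrary step sizes

The entries of $\Gamma$ are rational, with a common denominator polynomial in $m$. Multiply $\Gamma$ by twice this denominator, so that its entries are even integers, and rescale $\Delta$ accordingly. This only rescales the objective and the step size. So Proposition 3.5 remains valid for $\eta t\le2^m$.

Let $N_\Gamma$ be the order of $\Gamma$. The numbers

$$c_i=\frac12\Big(\sum_{l\ne i}|\Gamma_{il}|-\Gamma_{ii}\Big)$$

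are integers in $[0,\Delta/2]$. Our graph has vertices $(i,\varsigma,j)$, where $1\le i\le N_\Gamma$, $\varsigma=\pm1$ and $j\in\mathbf Z/q\mathbf Z$. The $2q$ vertices with a given $i$ form a *fiber*. The edges are as follows.

- Within fiber $i$, join all pairs of opposite sign, except $(i,\varsigma,j)$ and $(i,-\varsigma,j+\varsigma a)$ for $0\le a<c_i$.
- For $i<l$ and $0\le a<|\Gamma_{il}|$, join $(i,\varsigma,j)$ to $(l,-\varsigma\operatorname{sign}\Gamma_{il},\,j+\varsigma a)$.

This graph is simple and connected, and has $N=2qN_\Gamma$ vertices.

Multiply the row of each vertex by its sign $\varsigma$. This preserves Assumption 2.1. In the new variables the Laplacian is

$$q(I+\mathcal R)+L_1,$$

where $\mathcal R$ averages over the opposite half of the fiber. The symmetric matrix $L_1$ has absolute row sums at most $3\Delta$, and it acts as $\Gamma$ on vectors that are constant on fibers. Let $\mathcal P$ project onto those vectors. Both $\mathcal R$ and $L_1$ commute with $\mathcal P$.

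For an arbitrary $\eta>0$, put $\bar\eta=\eta/(1+2\eta q)$, and redefine $\theta=q\bar\eta<1/2$. By Lemma 2.2, the iteration (3) becomes

$$X^{(t+1)}=\operatorname{nrm}\big((A+\bar\eta L_1)X^{(t)}\big),\qquad A=(1-\theta)I+\theta\mathcal R.\tag{18}$$

On each fiber, $A$ has eigenvalue $1$ on the constants, $1-2\theta$ on the sign vector, and $1-\theta$ on the rest. Note that $\bar\eta\Delta=\theta\Delta/q=o(\theta)$.

**Lemma 4.1.** *There is an absolute constant $C'$ such that the following holds. Suppose $X^{(0)}$ is within $q^{-C'}$ in $\|\cdot\|_\infty$ of a matrix with orthonormal rows, and let $t_D=\lceil10\theta^{-1}\log q\rceil$. Then $\|(I-\mathcal P)X^{(t_D)}\|_F\le q^{-3}$. Moreover, there are orthonormal vectors, one per fiber, such that each row of $X^{(t_D)}$ is within $q^{-1/3}$ of the vector of its fiber.*

*Proof.* First let $X^{(0)}$ have exactly orthonormal rows. The permutations $j\mapsto j+1$ and $(\varsigma,j)\mapsto(-\varsigma,-j)$ preserve (18) and the initial Gram matrix, and they act transitively on each fiber. So the normalizing factors are constant on fibers.

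We may therefore write $X^{(t)}=\Sigma_t^{-1}\Xi_tX^{(0)}$, where $\Sigma_t$ is the diagonal matrix of row norms of $\Xi_t$ and

$$\Xi_0=I,\qquad\Xi_{t+1}=(A+\bar\eta\,\Sigma_tL_1\Sigma_t^{-1})\Xi_t.$$

Let $t\le t_D$. If the earlier matrices $\Sigma_s$ have condition number at most $2$, then

$$\|\Xi_t-A^t\|_{\rm op}\le(1+6\bar\eta\Delta)^t-1=O(\Delta q^{-1}\log q),\qquad\|(I-\mathcal P)\Xi_t\|_{\rm op}\le(1-\theta/2)^t.$$

All rows of $A^t$ have the same squared norm,

$$\frac{1+(1-2\theta)^{2t}+(2q-2)(1-\theta)^{2t}}{2q}\ge\frac1{2q}.\tag{19}$$

So the rows of $\Xi_t$ agree with those of $A^t$ to relative error $O(\Delta q^{-1/2}\log q)$, and the bound on the condition number persists by induction. At $t_D$, both $A^t-\mathcal P$ and $(I-\mathcal P)\Xi_t$ have operator norm at most $q^{-5}$. The two conclusions follow, with errors $O(\sqrt{N_\Gamma}\,q^{-4})$ and $O(\Delta q^{-1/2}\log q)$ respectively.

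It remains to perturb the start. The normalizing factors in (18) are always at least $1-3\theta$. Along the run just analyzed they are ratios of successive row norms of $\Xi_t$, so by (19) they are also at least $1/2-o(1)$. Near this run, a step is therefore $(1+O(\theta))$-Lipschitz in $\|\cdot\|_\infty$. An initial error grows by at most $q^{O(1)}$ in $t_D$ steps, which a large $C'$ absorbs. □

The next lemma is an instance of the classical asymptotic phase argument for attracting invariant manifolds [HPS77].

**Lemma 4.2.** *Under the hypothesis of Lemma 4.1, there is an exact run $(Z^{(s)})_{s\ge0}$ of (4), with matrix $\Gamma$ and step size $\bar\eta$, that satisfies (13) and has the following property. For all $s\ge0$, each row of $X^{(t_D+s)}$ in fiber $i$ is within $O(q^{-3})$ of row $i$ of $Z^{(s)}$.*

*Proof.* Put $b_s=\|(I-\mathcal P)X^{(t_D+s)}\|_F$. Its square is a fixed multiple of the sum of squared distances between rows in the same fiber. The normalizing factors are at least $1-2\theta b_s-3\bar\eta\Delta$. So (2) gives, inductively,

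$$b_{s+1}\le\frac{1-\theta+3\bar\eta\Delta}{1-2\theta b_s-3\bar\eta\Delta}\,b_s\le(1-\theta/2)\,b_s.$$

Let $\bar X_s$ consist of one designated row of $X^{(t_D+s)}$ from each fiber, and let $\Phi(Z)=\operatorname{nrm}((I+\bar\eta\Gamma)Z)$. By (18),

$$\|\bar X_{s+1}-\Phi(\bar X_s)\|_\infty=O(\theta b_s).$$

On the product of spheres, $\Phi$ differs from the identity by an $O(\bar\eta\Delta)$-Lipschitz map. It is thus injective, and hence bijective by invariance of domain. Its inverse is $(1+O(\bar\eta\Delta))$-Lipschitz.

Since $\bar\eta\Delta=o(\theta)$, the limits $Z^{(s)}=\lim_{s'\to\infty}\Phi^{s-s'}(\bar X_{s'})$ exist. They satisfy $Z^{(s+1)}=\Phi(Z^{(s)})$ and

$$\|Z^{(s)}-\bar X_s\|_\infty\le\sum_{j\ge0}\big(1+O(\bar\eta\Delta)\big)^{j+1}O(\theta b_{s+j})=O(b_s)=O(q^{-3}).$$

Condition (13) follows from Lemma 4.1 and $\bar\eta<1/(2q)$. □

*Proof of Theorem 2.3.* Take $C$ sufficiently large. Except with probability $N^2e^{-\sqrt p/2}\le\exp(-p^{1/3})$, all inner products between distinct initial rows are at most $p^{-1/4}$ in absolute value. This event does not depend on $\eta$. On it, $X^{(0)}$ is within $Np^{-1/4}\le q^{-C'}$ of its polar factor, so Lemma 4.2 applies.

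On a configuration that is constant on fibers, with values $Z$, the objective $f$ equals a constant plus $2qf_\Gamma(Z)$. The graph has $O(N_\Gamma q^2)$ edges, so moving every row by $O(q^{-3})$ changes $f$ by $o(1)$. Proposition 3.5 now gives

$$f(X^{(t_D+s)})-f^\star\ge2q-o(1)\ge1\qquad\text{whenever }\bar\eta s\le2^m.$$

Earlier iterates are covered by Lemma 2.2. Since $1/\bar\eta=1/\eta+2q\ge\max\{1,1/\eta\}$, the theorem follows. □

We have not optimized $C$, which is very large. The theorem concerns inverse polynomial accuracy in the worst case, and it does not address the single-ball conjecture of [NP18]. Two questions remain open. The first is whether projected gradient descent reaches every fixed relative accuracy on (1) in polynomially many iterations when $p\ge N$. The second is whether the coordinate method of [WCK17] obeys a lower bound like Theorem 2.3.
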